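# Sharp Bounds on Optimal Sample Allocation for Normal Discrimination and Logistic Regression under Stratified Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Separate samples are drawn from two $k$-variate normal populations with a common covariance matrix, and allocations are compared by their asymptotic expected error regret. Kao and McCabe showed that equal sample sizes are optimal in several special or limiting cases. For logistic regression they conjectured the same as the distance between the populations tends to infinity. We find the limiting allocation and show that the conjecture fails whenever the prior probabilities are unequal. We then give bounds valid for all distances and priors. For logistic regression with $k\ge2$, the optimal sampling fraction is unique and lies within $1/(\pi\sqrt k)$ of one half, and this constant is best possible. For both estimators and every $k$, we determine the exact worst-case ratio of the regret under equal sample sizes to the optimal regret, with known priors. For $k\ge2$ the ratio is below $10/9$ for logistic regression and at most $1+(2-\sqrt2)/8$ for normal discrimination. For $k=1$ its supremum is 2 for both.

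KEY WORDS: Balanced design; Case-control sampling; Expected error regret; Fisher's linear discriminant function; Logistic regression; Pólya–Gamma distribution.

## 1 INTRODUCTION

Let $H_0$ and $H_1$ be populations with positive prior probabilities $\pi_0$ and $\pi_1$. In $H_i$ a $k$-dimensional measurement has the $N_k(\mu_i,\Sigma)$ density $f_i$. Put
$$
\lambda=\log(\pi_1/\pi_0),\qquad \Delta=\{(\mu_1-\mu_0)^\top\Sigma^{-1}(\mu_1-\mu_0)\}^{1/2}>0 .
$$
The Bayes rule is linear. Its coefficients are to be estimated from $np$ observations on $H_1$ and $nq$ observations on $H_0$, where $q=1-p$. The estimator is either the normal-theory maximum likelihood estimator (*normal discrimination*) or the *logistic regression* estimator with its intercept corrected for the sampling fraction. The design is judged by the expected error regret, the amount by which the expected error rate exceeds the Bayes error rate. Throughout, "regret" means the leading term, of order $1/n$, for fixed $k$, $\Delta$, $\pi_1$ and $p$. The unsubscripted $\pi$ is the usual constant.

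Anderson (1972) conjectured that balanced samples are preferable for logistic discrimination. Kao and McCabe (1991), building on Efron (1975) and Kao (1982), calculated the regret of both estimators. For normal discrimination they found the optimal $p$ explicitly. For logistic regression their Theorem 3.3 gives optimality of $p=1/2$ when $\pi_1=1/2$, when $k\to\infty$, and when $\Delta\to0$. They conjectured that $\Delta\to\infty$ is a fourth such case. Their general recommendation of equal sample sizes rests on computations at selected parameter values. (We follow the numbering of their revised technical report.)

Later work on class proportions has mostly addressed other questions. Owen (2007) studies logistic regression as one sample grows without bound, and Fithian and Hastie (2014) allow the sampling to depend on the covariates. Chen et al. (2025) choose a downsampling rate for rare events by weighing variance against computing cost. Loffredo et al. (2024) analyze under- and oversampling for high-dimensional linear classifiers. For the present problem, the results of Kao and McCabe are the strongest that we know.

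We replace the special cases and the numerical evidence by sharp bounds over the whole parameter space. For logistic regression with $k\ge2$ and $\pi_1>1/2$, we prove that
$$
\frac12<p_{\rm opt}<\min\left\{\pi_1,\ \frac12+\frac1{\pi\sqrt k}\right\}\qquad\text{for every }\Delta>0 .
$$
For $k\ge2$ we also prove that equal sample sizes multiply the optimal regret by less than
$$
K_k=\max_{t\ge0}\ \frac{\exp\{2\operatorname{arsinh}(t/(2\pi\sqrt k))\}}{\cosh(t/2)}<\frac{10}9 . \tag{1.1}
$$
Neither $1/(\pi\sqrt k)$ nor $K_k$ can be reduced. Both are approached as $\Delta\to\infty$, so the limit in which balance was conjectured to be optimal is in fact its worst case. We also treat $k=1$, which behaves differently, and find the exact worst case for normal discrimination.

## 2 PRELIMINARY THEOREMS

By invariance we take $\Sigma=I$ and $\mu_1=-\mu_0=(\Delta/2,0,\dots,0)^\top$. Let $d_1=\Delta/2+\lambda/\Delta$ and $d_0=\Delta/2-\lambda/\Delta$, and let $\varphi$ be the standard normal density. Kao and McCabe (1991, (3.3)–(3.6)) show that the regrets of normal discrimination and logistic regression are $\pi_1\varphi(d_1)/(2\Delta n)$ times
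$$
h(p)+2\lambda^2+(k-1)\Delta^2+\frac R{\pi_0\pi_1}\qquad\text{and}\qquad g(p)+\frac R{\pi_0\pi_1},
$$
respectively. Here
$$
h(p)=\frac{d_1^2+k-1}{p}+\frac{d_0^2+k-1}{q},
$$
$$
g(p)=\frac1{pq}\left\{\frac{A_2+2(\lambda/\Delta)A_1+(\lambda/\Delta)^2A_0}{A_0A_2-A_1^2}-1+\frac{k-1}{A_0}\right\}, \tag{2.1}
$$
$$
A_i=e^{-\Delta^2/8}\int\frac{x^i\varphi(x)}{pe^{\Delta x/2}+qe^{-\Delta x/2}}\,dx .
$$
The constant $R$ is zero when $\pi_1$ is known. When $\pi_1$ is estimated from an independent sample, $R$ is the limiting ratio of $n$ to the size of that sample. These formulas are our starting point.

The first theorem uses a variational formula of the kind familiar from efficiency theory; compare Breslow, Robins and Wellner (2000).

**Theorem 2.1.** For all $k\ge1$, $\Delta>0$ and $\lambda$, the function $g$ is strictly convex in $p\in(0,1)$, and $g(1/2)\le2g(p)$.

*Proof.* Write $\tilde x=(1,x^\top)^\top$, $w=\{(pf_1)^{-1}+(qf_0)^{-1}\}^{-1}$ and $J=\int\tilde x\tilde x^\top w\,dx$. By (2.1), $g$ is the sum of $\xi^\top J^{-1}\xi-\xi_0^2/(pq)$ over $k$ vectors $\xi=(\xi_0,\dots,\xi_k)^\top$. They are $(1,-\lambda/\Delta,0,\dots,0)^\top$ and the coordinate vectors with indices $2,\dots,k$.

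By the Cauchy–Schwarz inequality, $\xi^\top J^{-1}\xi$ is the minimum of $\int\psi^2/w$ subject to $\int\psi\tilde x=\xi$. It is attained at $\psi=w\tilde x^\top J^{-1}\xi$. Since $\int\psi=\xi_0$,
$$
\xi^\top J^{-1}\xi-\frac{\xi_0^2}{pq}=\min_\psi\left\{\frac{V_1(\psi)}p+\frac{V_0(\psi)}q\right\},\qquad V_i(\psi)=\int\frac{(\psi-\xi_0f_i)^2}{f_i}.
$$
The constraint is linear and free of $p$, and the expression in braces is jointly convex in $(\psi,p)$. Hence $g$ is convex. The inequality $2(V_1+V_0)\le2(V_1/p+V_0/q)$ gives $g(1/2)\le2g(p)$.

For the first vector $\xi$, Cauchy–Schwarz against the centered first coordinate gives $V_i\ge d_i^2$. As $d_0+d_1>0$, the function $g$ is unbounded on $(0,1)$ and so is not affine. Being convex and real analytic, it is strictly convex. ∎

We now change variables. Put
$$
\theta=\log(p/q),\quad T=\tanh(\theta/2)=2p-1,\quad C=\cosh(\theta/2),\quad c=\log C,\quad \varepsilon=\Delta^{-2}.
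$$
Let $\varphi_\Delta$ be the $N(0,\Delta^2)$ density, and define
$$
Z(\theta)=\int\varphi_\Delta(u)\operatorname{sech}\frac{u-\theta}2\,du .
$$
Let $E_\theta$ denote expectation when $U$ has density proportional to this integrand, and let $m(\theta)$ and $v(\theta)$ be the mean and variance of $U$. Write $A(\theta)$ for $A_0$. The substitution $u=-\Delta x$ gives $A=e^{-\Delta^2/8}CZ$ and
$$
g=4e^{\Delta^2/8}\,\frac CZ\left\{k-A+\frac{(\lambda-m)^2}{v}\right\}. \tag{2.2}
$$
This is unchanged when $(\theta,\lambda)$ is replaced by $(-\theta,-\lambda)$. Primes on $Z,m,v,A,g$ denote derivatives in $\theta$. The law of $U-\theta$ is an exponential family with natural parameter $-\varepsilon\theta$, so
$$
Z'/Z=-\varepsilon m,\qquad m'=1-\varepsilon v,\qquad v'=-\varepsilon E_\theta(U-m)^3 . \tag{2.3}
$$
For $\theta>0$ define
$$
r(\theta)=-\frac{d\log Z}{dc}=\frac{2\varepsilon m}{T}.
$$
A star denotes a value at $\theta=0$. We set $b_*=m'(0)$, so that $r_*=r(0+)=4\varepsilon b_*$.

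We need three known facts.

1. A convolution of log-concave functions is log-concave (Prékopa 1973).
2. If a real variable has density proportional to $e^{-V}$ with $V''>0$, then $\operatorname{Var}\psi\le E\{(\psi')^2/V''\}$ for smooth $\psi$ (Brascamp and Lieb 1976).
3. One has $\operatorname{sech}(u/2)=\int_0^\infty e^{-\omega u^2/2}f(\omega)\,d\omega$, where $f$ is the Pólya–Gamma $PG(1,0)$ density (Biane, Pitman and Yor 2001; Polson, Scott and Windle 2013). This density has the two expressions
$$
f(\omega)=2\pi\,\Theta(\pi^2\omega/2)=(2\pi\omega^3)^{-1/2}\,\Theta(1/(8\omega)),
$$
where
$$
\Theta(y)=\sum_{j\ge0}(-1)^j(2j+1)e^{-(2j+1)^2y}=e^{-y}\prod_{j\ge1}(1-e^{-8jy})^3 .
$$
The product is Jacobi's identity (Hardy and Wright 1979, Theorem 357).

**Theorem 2.2.** For $\Delta>0$ and $\theta>0$:

(a) $0<m'\le m/\theta\le b_*<1$ and $v\ge v_*$;

(b) $r\ge r_*>0$, $\;A_*\le A\le CA_*$, and $A<1$;

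(c) if $\theta\le1$, then $v'/v\le\varepsilon m$.

*Proof.* (a) Introduce $\omega$ through fact 3, and put $b=\omega/(\varepsilon+\omega)$ and $a=1-b$. Given $\omega$, the variable $U$ is $N(\theta b,a/\varepsilon)$. The density of $\omega$ is
$$
Z^{-1}\sqrt a\,\exp(-\varepsilon\theta^2b/2)\,f(\omega). \tag{2.4}
$$
Thus $m=\theta E_\theta b$ and $m'=E_\theta b-\varepsilon\theta^2\operatorname{Var}_\theta b$. By (2.4), $E_\theta b$ decreases in $\theta$ from $E_0b=b_*$. This proves the upper bounds, and $v\ge v_*$ follows from (2.3). Finally, $m'=\frac12\operatorname{Cov}_\theta\{U,\tanh((U-\theta)/2)\}>0$.

(b) Average the contributions of $u$ and $-u$ to $Z$, and then substitute $\sinh(u/2)=e^t$. This gives
$$
Z=\int\varphi_\Delta(u)\frac{C\cosh(u/2)}{C^2+\sinh^2(u/2)}\,du
=2\int\varphi_\Delta(2\operatorname{arsinh}e^t)\operatorname{sech}(c-t)\,dt .
$$
The first expression shows that $A$ increases with $C$ and is less than $e^{-\Delta^2/8}\int\varphi_\Delta(u)\cosh(u/2)\,du=1$. Since $Z$ decreases for $\theta>0$, also $A\le CA_*$.

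The function $\operatorname{arsinh}e^t$ is positive and convex. The second expression is therefore a convolution of log-concave functions. Hence $\log Z$ is concave in $c$, and $r$ is nondecreasing.

(c) By (2.3) and conditioning on $\omega$,
$$
\varepsilon mv-v'=\varepsilon E_\theta\{U(U-m)^2\}
=\theta\{E_\theta(ab)-2\operatorname{Var}_\theta b\}+\varepsilon\theta^3E_\theta\{b(b-E_\theta b)^2\}.
$$
It is enough to show that $2\operatorname{Var}_\theta b\le E_\theta(ab)$.

Write the density of $t=\log\omega$ as $e^{-V(t)}$. Each function $-\log(1-e^{-8jy})$ is convex in $\log y$, because $z/(e^z-1)$ decreases. So the second derivative of $-\log\Theta(y)$ with respect to $\log y$ is at least $y$. The two expressions for $f$ now give
$$
-\frac{d^2}{dt^2}\log f(e^t)\ge M:=\max\left\{\frac{\pi^2\omega}2,\frac1{8\omega}\right\}\ge\frac\pi4 .
$$
In (2.4), the term $-\log\sqrt a$ is convex in $t$. Also $db/dt=ab$ and $\varepsilon b=a\omega$, so for $\theta\le1$
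$$
\frac{\varepsilon\theta^2}2\frac{d^2b}{dt^2}=\frac{\varepsilon\theta^2}2ab(a-b)\ge-\frac{\theta^2}{2}\omega a^2b\ge-\frac\omega2\ge-\frac M{\pi^2}.
$$
Thus $V''\ge(1-\pi^{-2})\pi/4>1/2$. Fact 2 yields $\operatorname{Var}_\theta b\le2E_\theta(a^2b^2)\le\frac12E_\theta(ab)$. ∎

The next theorem compares a finite $\Delta$ with the limit $\Delta=\infty$. It is the source of the sharp constants.

**Theorem 2.3.** Let $\Gamma=\pi^2b_*^2/v_*$. For every $\Delta>0$,
$$
r_*\ge\tfrac58A_*\qquad\text{and}\qquad \Gamma^2<F:=\left(1-\tfrac12A_*\right)\left(1+r_*-\tfrac98A_*\right). \tag{2.5}
$$

*Proof.* In this proof $\theta=0$. We write $A,r,b,v$ for the starred constants and put $x=\Delta^2/4$. Then $b=xr$ and $v=4x(1-b)$.

*Step 1: moment identities.* Let $S=\frac12\tanh(U/2)$. Integration by parts gives $E_0\psi'(U)=E_0\{(\varepsilon U+S)\psi(U)\}$. Taking $\psi=U$ and $\psi=S$, and using $dS/dU=1/4-S^2$, we find
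$$
E_0(US)=b,\qquad E_0S^2=(1-r)/8. \tag{2.6}
$$
By (2.4) and Jensen's inequality, $1/Z_*=E_0a^{-1/2}\ge(1-b)^{-1/2}$. Therefore
$$
A\le e^{-x/2}\sqrt{1-b}. \tag{2.7}
$$
Since $S^2\le US/4$, (2.6) gives $r\ge1/(1+2x)$, and so $1-b\le(1+x)/(1+2x)$. Hence
$$
(A/r)^2\le e^{-x}(1+x)(1+2x)<2.3,
$$
the maximum being at $x=(1+\sqrt{17})/4$. This proves $r\ge5A/8$.

*Step 2: the bound $\Gamma\le1+0.08r$.* We use a sign-change argument in the style of Karlin and Novikoff (1963). Regard $S$ as a function of $u$, let $\kappa=\pi^2/(\pi^2-4)$, and define
$$
P(u)=u^2/\pi^2-(1+\kappa)uS+8\kappa S^2 .
$$
Under the probability measure $d\nu=\operatorname{sech}(u/2)\,du/(2\pi)$, the means of $u^2$ and $u^4$ are $\pi^2$ and $5\pi^4$. Integration by parts shows that the means of $uS$, $u^3S$, $S^2$ and $u^2S^2$ are $1$, $3\pi^2$, $1/8$ and $1+\pi^2/8$. Consequently
$$
\int P\,d\nu=\int u^2P\,d\nu=0 .
$$
Now $P/u^2$ is a convex quadratic in $S/u$, and $S/u$ decreases to zero on $(0,\infty)$. Thus $\{u>0:P(u)<0\}$ is a bounded interval, and it is nonempty because $\int P\,d\nu=0$.

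Let $\ell$ be the affine function of $u^2$ that agrees with $e^{-\varepsilon u^2/2}$ at the endpoints of this interval. Convexity in $u^2$ gives $P\,(e^{-\varepsilon u^2/2}-\ell)\ge0$. Integrating against $\nu$ shows that $E_0P\ge0$, that is,
$$
v/\pi^2-(1+\kappa)b+\kappa(1-r)\ge0 .
$$
Put $y=\pi^2\varepsilon$ and $H=\pi^2b/v$, so that $\pi^2/v=y+H$. The last inequality becomes $H\{1+(\kappa-1)y\}\le1+\kappa y$. Since $\kappa-1>0.68$, we have $H\le1+y/(1+0.68y)$. Using $\Gamma=bH$, $1-b=yb/H$ and $r=4yb/\pi^2$, we obtain
$$
\frac{\Gamma-1}r=\frac{\pi^2}4\left(\frac{H-1}y-\frac1H\right)
\le\frac{\pi^2}4\cdot\frac{0.32y-0.4624y^2}{(1+0.68y)(1+1.68y)} .
$$
The last fraction is less than $0.032$, because $0.032-0.24448y+0.4989568y^2$ has negative discriminant. As $0.032\pi^2/4<0.08$, the bound follows.

*Step 3: bounds for $A$.* Define $s=1-8b^2/v$ and $\zeta=(1-s)/2$. Then $\Gamma=\pi^2(1-s)/8$. Cauchy–Schwarz applied to (2.6) gives $0<r\le s<1$. From $\zeta=rb/(1-b)$ we get
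$$
1-b=\frac r{\zeta+r}\le\frac{2s}{1+s},\qquad x=\frac\zeta{r(\zeta+r)}\ge X(s):=\frac{1-s}{s(1+s)} .
$$
Thus (2.7) implies
$$
A\le\Lambda(s):=\left(\frac{2s}{1+s}\right)^{1/2}e^{-X(s)/2}.
$$
It also implies $(A/r)^2\le xe^{-x}/\zeta$. Because $xe^{-x}$ decreases for $x\ge1$,
$$
\left(\frac Ar\right)^2\le\frac{X(s)e^{-X(s)}}\zeta=\left(\frac{\Lambda(s)}s\right)^2\qquad\text{if }X(s)\ge1. \tag{2.8}
$$

Let $s_0=1-8/\pi^2=0.1894\ldots$, so that $\Gamma\le1$ exactly when $s\ge s_0$. We claim that
$$
\Lambda(s)\le2s-0.28\qquad(s_0\le s<1). \tag{2.9}
$$
At $s_0$ we have $\Lambda(s_0)<0.094<2s_0-0.28$. Moreover,
$$
\frac{d\Lambda}{ds}=2^{-1/2}\left\{s^{-3/2}e^{-1/(2s)}\right\}\left\{(1+3s)(1+s)^{-5/2}e^{1/(1+s)}\right\}.
$$
The first factor in braces is at most $(3/e)^{3/2}<1.16$. The second has negative logarithmic derivative and is less than $2.38$ at $s=0.18$. Hence $d\Lambda/ds<2$ on $[s_0,1)$, which proves (2.9).

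*Step 4: three ranges of $s$.*

Suppose that $s\ge0.41$. By (2.9),
$$
1-A/2\ge1.14-s>1.234(1-s)>\Gamma .
$$
Step 1 gives $F\ge(1-A/2)^2$, so $F>\Gamma^2$.

Suppose that $s_0\le s<0.41$. Then $X(s)>1$ and $\Gamma\le1$. With $t=r/s\in(0,1]$, (2.8) and (2.9) give $A\le t(2s-0.28)$. By concavity of the logarithm,
$$
F\ge\{1+t(0.14-s)\}\{1+t(0.315-1.25s)\}\ge\{(1.14-s)(1.315-1.25s)\}^t .
$$
The ratio $(1.14-s)(1.315-1.25s)/(1-s)^2$ increases in $s$. At $s=0.18$ it exceeds $1.55>\pi^4/64$. Therefore $F>\Gamma^{2t}\ge\Gamma^2$.

Finally, suppose that $s<s_0$. Then $r<0.19$, $X(s)>3.59$ and $\zeta>4/\pi^2$. By (2.8), $(A/r)^2<3.59e^{-3.59}\pi^2/4<1/4$. Step 2 now gives
$$
F\ge(1-r/4)(1+7r/16)\ge1+r/6>(1+0.08r)^2\ge\Gamma^2 .\qquad∎
$$

## 3 MINIMIZATION OF THE EXPECTED ERROR REGRET

The optimal allocation does not depend on $R$. We measure the cost of balance by the ratio of the regret at $p=1/2$ to the infimum of the regret over $0<p<1$, computed with $R=0$. Call this ratio $L_M$ for normal discrimination and $L_L$ for logistic regression. It is the factor by which a balanced study must be enlarged to match the optimal one.

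A positive $R$ adds the same constant to numerator and denominator. Every upper bound below therefore holds also when $\pi_1$ is estimated.

### 3.1 Normal Discrimination

**Theorem 3.1.** For every $k\ge1$, $\ \sup_{\Delta,\pi_1}L_M=1+1/D_k$, where
$$
D_k=\inf_{x>0}\left[3k-2+2x+\frac{k-1}x+2\left\{(k-1)\left(\frac kx+4x+2k+2\right)\right\}^{1/2}\right].
$$
In particular, the supremum is $2$ for $k=1$ and $1+(2-\sqrt2)/8$ for $k=2$, and it decreases with $k$.

*Proof.* Let $j=k-1$ and $a_i=d_i^2+j$. Then $h(1/2)=2(a_1+a_0)$ and $\inf h=(\sqrt{a_1}+\sqrt{a_0})^2$, so $L_M\le2$. For $k=1$ and $\lambda=\Delta^2/2$, we have $L_M=(4+\Delta^2)/(2+\Delta^2)$, which tends to 2 as $\Delta\to0$. Also $D_1=1$.

Now let $j\ge1$ and, by symmetry, $\lambda>0$. Put
$$
x=\tfrac14(\sqrt{a_1}-\sqrt{a_0})^2,\qquad z=\tfrac14(\sqrt{a_1}+\sqrt{a_0})^2,\qquad y=\tfrac14\Delta^2-x .
$$
The triangle inequality gives $y>0$. From $a_1-a_0=2\lambda$ we get $\lambda^2=4xz$. From $(a_1+a_0)/2=x+z$ we then get
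$$
z=(x+y)(y+j)/y .
$$
Conversely, these relations produce a pair $(\Delta,\lambda)$ from any $x,y>0$. Substitution yields
$$
\frac1{L_M-1}=\frac{z(1+2x)+j(x+y)}x
=3k-2+2x+\frac jx+\frac{(k+2x)y}x+\frac{j(1+2x)}y .
$$
Minimizing over $y$ gives the bracket in the definition of $D_k$. This bracket increases with $k$. For $k=2$, both $2x+1/x$ and $2/x+4x$ are least at $x=1/\sqrt2$, so $D_2=8+4\sqrt2$. ∎

### 3.2 Logistic Regression

By Theorem 2.1, $g$ has at most one minimizer in $(0,1)$. We denote it by $p_{\rm opt}$. For $k\ge2$ let
$$
T_k=\frac2{\pi\sqrt k},\qquad\theta_k=2\operatorname{artanh}T_k .
$$
Then $\theta_k<1$ and $\cosh(\theta_k/2)<9/8$. Hence all parts of Theorem 2.2 apply on $(0,\theta_k]$, and $A\le9A_*/8$ there.

**Theorem 3.2.** Let $k\ge2$ and $\Delta>0$. The optimal allocation exists and is unique. It equals $1/2$ if $\pi_1=1/2$. If $\pi_1>1/2$, then
$$
\frac12<p_{\rm opt}<\min\left\{\pi_1,\ \frac12+\frac1{\pi\sqrt k}\right\}.
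$$
The case $\pi_1<1/2$ follows by exchanging the populations.

The case $\pi_1=1/2$ and the direction of the imbalance are due to Kao (1982) and Kao and McCabe (1991). Our contribution is the upper bound and the uniqueness.

*Proof.* Put $z=(\lambda-m)/\sqrt v$. At $\theta=0$, (2.2) shows that $g'$ is a positive multiple of $-\lambda$. By strict convexity in $p$, it remains to take $\lambda>0$ and show that $g'>0$ at $\theta=\theta_k$, and also at $\theta=\lambda$ when $\lambda<\theta_k$.

We have $A'=AT(1-r)/2$. Differentiating (2.2) therefore gives
$$
\frac{Ze^{-\Delta^2/8}}{4C}\,g'=\frac T2\{k(1+r)-2A\}+z^2\left(\frac T2+\varepsilon m-\frac{v'}v\right)-\frac{2zm'}{\sqrt v}. \tag{3.1}
$$
Let $Q=1+r_*-9A_*/8$. Theorem 2.3 gives $Q\ge1-A_*/2$, hence $Q^2\ge F>\Gamma^2$ and $Q>\Gamma$. For $0<\theta\le\theta_k$, Theorem 2.2 bounds the right side of (3.1) below by
$$
\frac T2(kQ+z^2)-\frac{2|z|\sqrt\Gamma}\pi\ \ge\ \frac{2}{\pi^2T}\left(\frac{T^2}{T_k^2}Q-\Gamma\right).
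$$
This is positive at $\theta_k$.

Next let $\theta=\lambda<\theta_k$. By Theorem 2.2(a), $\varepsilon v=1-m'\ge(\theta-m)/\theta>0$ and $0<m'\le m/\theta$. So
$$
\frac{2zm'}{\sqrt v}=\frac{2(\theta-m)m'}{v}\le2\varepsilon m=Tr .
$$
The coefficient of $z^2$ in (3.1) is positive. Hence (3.1) is at least $\frac T2\{(k-2A)+(k-2)r\}>0$. ∎

The next theorem settles the conjecture of Kao and McCabe and shows that the constant in Theorem 3.2 is best possible.

**Theorem 3.3.** Fix $k\ge1$ and $\pi_1$. As $\Delta\to\infty$, the optimal value of $\theta$ converges to the unique solution of
$$
\tanh\frac\theta2=\frac{4(\lambda-\theta)}{k\pi^2+(\lambda-\theta)^2}. \tag{3.2}
$$
The limiting allocation is $1/2$ only if $\pi_1=1/2$. For every $k\ge2$,
$$
\sup_{\Delta,\pi_1}\left|p_{\rm opt}-\frac12\right|=\frac1{\pi\sqrt k}.
$$

*Proof.* For fixed $\theta$, dominated convergence gives $\Delta Z\to\sqrt{2\pi}$, $m\to\theta$, $v\to\pi^2$ and $A\to0$. After division by a factor depending only on $\Delta$, (2.2) therefore converges pointwise to
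$$
g_\infty=\cosh(\theta/2)\{k+(\lambda-\theta)^2/\pi^2\}. \tag{3.3}
$$
As a function of $p$, this limit is convex and analytic, and it tends to infinity at both endpoints. It thus has exactly one stationary point, its minimizer, and the stationarity equation is (3.2). By convexity, the minimizers of $g$ exist for large $\Delta$ and converge to this point.

The value $\theta=0$ solves (3.2) only if $\lambda=0$. For $k\ge2$ and $\lambda=\theta_k+\pi\sqrt k$, the solution is $\theta_k$. With Theorem 3.2 this gives the supremum. ∎

**Theorem 3.4.** Let $K_k$ be the maximum in (1.1).

(a) If $k\ge2$, then $L_L<K_k<10/9$ for all $\Delta$ and $\pi_1$, and $\sup_{\Delta,\pi_1}L_L=K_k$.

(b) If $k=1$, then $\sup_{\Delta,\pi_1}L_L=2$, and the optimal allocations come arbitrarily close to every point of $[0,1]$.

*Proof.* (a) Write $K=K_k$. Then $K>1$, because the ratio in (1.1) equals 1 at $t=0$ and has positive derivative there. We shall use the identity
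$$
\min_y\{N(y-d)^2-y^2\}=-\frac{Nd^2}{N-1}\qquad(N>1). \tag{3.4}
$$

If $\lambda=0$ then $L_L=1$. So let $\lambda>0$. By Theorem 3.2, it is enough for the upper bound to show that $g$ at $0$ is less than $K$ times $g$ at $\theta$, for each $0<\theta\le\theta_k$.

Put $B=(k-A)Z_*/Z$, so that $B_*=k-A_*$. On this range of $\theta$, Theorems 2.2(b) and 2.3 give
$$
\frac{d\log B}{dc}=\frac{kr-A}{k-A}\ge\sigma:=\frac{kr_*-9A_*/8}{k-A_*}>0 .
$$
Thus $B\ge B_*C^\sigma$. Theorem 2.2(c) gives $Zv\le Z_*v_*$. Set $y=\lambda/\sqrt{B_*v_*}$ and $d=m/\sqrt{B_*v_*}$. By (2.2),
$$
\frac{g\text{ at }\theta}{g\text{ at }0}\ge\frac{C\{C^\sigma+(y-d)^2\}}{1+y^2}.
$$
In view of (3.4) with $N=KC$, it suffices to prove that
$$
d^2<(N-1)(NC^\sigma-1)/N. \tag{3.5}
$$

Let $\rho=\sqrt{1+\sigma}$ and $t=\theta\sqrt\rho$. Since $k\ge2$, Theorem 2.3 gives
$$
\left(1-\frac{A_*}k\right)^2\rho^2=\left(1-\frac{A_*}k\right)\left(1+r_*-\frac{17A_*}{8k}\right)\ge F>\Gamma^2 .
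$$
Together with $m\le b_*\theta$, this bounds the left side of (3.5):
$$
d^2\le\frac{\Gamma\theta^2}{\pi^2(k-A_*)}<\frac{t^2}{\pi^2k}. \tag{3.6}
$$

For the right side, put $l_1=\log K+c$ and $l_2=\log K+\rho^2c$. Then
$$
\frac{(N-1)(NC^\sigma-1)}N=4C^{\sigma/2}\sinh\frac{l_1}2\sinh\frac{l_2}2\ge4\sinh^2\frac{\sqrt{l_1l_2}}2,
$$
by Cauchy–Schwarz applied to the power series of $\sinh$. Furthermore,
$$
\sqrt{l_1l_2}\ge\log K+\rho c\ge\log K+\log\cosh\frac t2\ge2\operatorname{arsinh}\frac t{2\pi\sqrt k}.
$$
The first inequality is Cauchy–Schwarz again. The second holds because $x^{-2}\log\cosh x$ decreases on $(0,\infty)$, and the third is the definition of $K$. So the right side of (3.5) is at least $t^2/(\pi^2k)$. With (3.6) this proves (3.5), and hence $L_L<K$.

For sharpness, let $t$ attain the maximum in (1.1). It follows from (3.4) that
$$
\max_\lambda\frac{k\pi^2+\lambda^2}{k\pi^2+(\lambda-t)^2}=\exp\left\{2\operatorname{arsinh}\frac t{2\pi\sqrt k}\right\}.
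$$
Fix a maximizing $\lambda$ and let $\Delta\to\infty$. By (3.3), the ratio of $g$ at $\theta=0$ to $g$ at $\theta=t$ tends to $K$.

Finally, $\operatorname{arsinh}x\le x$ gives
$$
\log K_k\le\max_{t\ge0}\left\{\tfrac12T_kt-\log\cosh\tfrac t2\right\}=T_k\operatorname{artanh}T_k+\tfrac12\log(1-T_k^2).
$$
For $k\ge2$ this is largest at $k=2$, where it is less than $0.1051<\log(10/9)$.

(b) Theorem 2.1 gives $L_L\le2$. Fix $p_0\in(0,1)$, take $\lambda=(p_0-\frac12)\Delta^2$, and let $\Delta\to0$. For fixed $p$, Taylor expansion of $\operatorname{sech}((u-\theta)/2)$ about $u=0$ gives
$$
A=1-pq\Delta^2+o(\Delta^2),\qquad m=(p-\tfrac12)\Delta^2+o(\Delta^2),\qquad v=\Delta^2+o(\Delta^2).
$$
By (2.2), $g=\{1-A+(\lambda-m)^2/v\}/(pqA)$, so
$$
\frac{g}{\Delta^2}\to1+\frac{(p_0-p)^2}{pq}.
$$
Convexity implies $p_{\rm opt}\to p_0$. Also $\liminf L_L\ge1+(2p_0-1)^2$, which approaches 2 as $p_0\to1$. ∎

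## 4 NUMERICAL COMPUTATIONS

Table 1 lists rounded values of the constants in Section 3. Each needs at most a one-dimensional optimization. For example, the maximizing $t$ in (1.1) solves $\tanh(t/2)=4(t^2+4\pi^2k)^{-1/2}$. The proofs do not rely on the table.

**Table 1. Suprema over all $\Delta$ and $\pi_1$**

| $k$ | $p_{\rm opt}$, logistic regression | $L_L$ | $L_M$ |
|---|---|---|---|
| 1 | 1 | 2 | 2 |
| 2 | 0.725 | 1.110 | 1.073 |
| 3 | 0.684 | 1.071 | 1.046 |
| 5 | 0.642 | 1.042 | 1.027 |
| 10 | 0.601 | 1.021 | 1.014 |

The failure of the conjecture is visible at ordinary priors. For $\pi_1=0.95$, equation (3.2) gives a limiting allocation of about $0.77$ when $k=1$ and about $0.68$ when $k=2$.

## 5 CONCLUSIONS

With at least two measurements, equal sample sizes are more than 90% efficient for logistic regression and more than 93% efficient for normal discrimination, whatever the priors and the distance between the populations. With a single measurement, the efficiency can be arbitrarily close to 50%. Prior information about $\Delta$ and $\pi_1$ can then be of real value in choosing the design.

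No other fixed allocation has a better guarantee. For either estimator, the supremum over $(\Delta,\pi_1)$ of the regret at $p$ divided by the optimal regret is convex in $p$ and symmetric about $1/2$. It is therefore least at $1/2$. The constants in Theorems 3.1 and 3.4 are thus the minimax regret ratios among fixed allocations when $\pi_1$ is known at the analysis stage.

These conclusions concern the leading term of the regret, under normality with a common covariance matrix and with equal sampling costs. In particular, the limit $\Delta\to\infty$ is taken after $n\to\infty$. We make no claim about samples so small, relative to $\Delta$, that the two groups are likely to be linearly separable.
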